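\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\res}{\mathrm{res}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Nonconvex Matrix Completion on Ramanujan Graphs near the Counting Bound, for Gaussian Factors of Large Fixed Rank}
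\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the completion of an $n\times n$ matrix with independent standard Gaussian factors of rank $r$ from its entries on a prescribed $d$-regular bipartite Ramanujan graph. For large $n$, exact recovery requires $d\ge 2r$. We prove that the constant $2$ is attained efficiently on every such graph. Given $\eps>0$, let $r$ be large enough, let $(2+\eps)r\le d\le r/\eps$, and let $n\to\infty$ with $r$ and $d$ fixed. With probability tending to one, a nonconvex algorithm recovers the whole matrix to every accuracy $\eta$ in $O_d(n(\log^2 n+\log(1/\eta)))$ real operations. The algorithm combines a spectral initialization from the signs of the entries, non-backtracking least squares, and gradient descent with pruning.
\end{abstract}

\section{Introduction}

A low-rank matrix has far fewer parameters than entries, and matrix completion asks how many entries an efficient algorithm needs in order to find the others. Most of the theory assumes that the observed positions are random \cite{CR,CT,KMO}. In deterministic matrix completion they are fixed in advance, and the standard choice is the edge set of a Ramanujan graph \cite{HSS,BJ,BV,XLL}.

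\subsection{Matrix Completion}

Let $M^*\in\R^{n\times n}$ have rank $r$, and suppose that we observe $M^*_{ij}$ for $(i,j)\in\Omega$. The factorization approach looks for $X,Y\in\R^{n\times r}$ that minimize
\begin{equation}\label{eq:ls}
\frac12\sum_{(i,j)\in\Omega}\big((XY^\tp)_{ij}-M^*_{ij}\big)^2 .
\end{equation}
The matrices of rank $r$ form a manifold of dimension $r(2n-r)$. If $\Omega$ has $d$ entries in each row and column and $n$ is large, we therefore need $d\ge 2r$. We call this the counting bound. At fixed rank, independent sampling cannot approach it, since order $n\log n$ samples are needed just to meet every row.

A regular graph has no such obstruction. Xu, Li and Lin \cite{XLL} proved that projected gradient descent and its scaled variant converge linearly on Ramanujan graphs of degree $d\gtrsim\mu^2\kappa^2r^3$ and $d\gtrsim\mu^2\kappa^2r^2\max(\kappa^2,r)$, respectively. Here $\mu$ is the incoherence and $\kappa$ the condition number, and a further strong incoherence condition is imposed. In their experiments on products of two Gaussian matrices, Ramanujan sampling needed fewer entries than random sampling. This raises the question of how small the degree can really be.

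\subsection{Our Contributions}

We answer this question to first order in $r$ for the model used in those experiments. Let $M^*=UV^\tp$ have independent standard Gaussian factors, let $r\ge r_0(\eps)$ and $(2+\eps)r\le d\le r/\eps$ be fixed, and let $n\to\infty$. Theorem \ref{thm:main} gives an algorithm that, on every sequence of $d$-regular bipartite Ramanujan graphs, converges linearly to $M^*$ with probability tending to one. All entries are recovered, and the running time is nearly linear in $n$. Theorem \ref{thm:lower} records that no method succeeds when $d<2r$. To our knowledge, Theorem \ref{thm:main} is the first guarantee for efficient exact completion on expanders whose sample size is within a factor $1+\eps$ of optimal.

Two difficulties are specific to this setting. First, the graph supplies no randomness, and its spectral gap alone is useful only when $d\gtrsim r^2$. We use the gap to show that the vectors which could obstruct recovery lie near a subspace of dimension $o(n)$. This subspace can be chosen independently of a sparse set of rows of $U$ and $V$, so the randomness of those rows can be used uniformly over it. The same argument controls the spectral initialization and the curvature of \eqref{eq:ls}.

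Second, at bounded degree a positive fraction of the vertices have badly conditioned neighborhoods, and a positive fraction may be initialized wrongly. The algorithm cannot identify the latter. We show that it is enough to discard vertices by local tests during gradient descent and to restore them at the end.

\subsection{Related Work}

Heiman, Schechtman and Shraibman \cite{HSS} obtained approximate recovery on expanders. Bhojanapalli and Jain \cite{BJ} and Burnwal and Vidyasagar \cite{BV} studied exact recovery by nuclear norm minimization, with degree at least quadratic in $r$ and under strong incoherence. These results, like those of \cite{XLL}, hold simultaneously for a class of matrices. Ours holds for a random matrix. Under uniform sampling, the optimal order $\mu nr\log n$ has recently been reached by nuclear norm minimization \cite{Ha1,Yan} and by a nonconvex method \cite{Ha2}; see also \cite{CLY}. Special patterns, such as $r$ full rows and columns, meet the counting bound by direct elimination. Elimination cannot start on a graph without short cycles.

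Kabashima et al.\ \cite{KKMSZ} predicted, by nonrigorous methods and for random sampling at proportional rank, that message passing succeeds down to the counting bound. Kir\'aly, Theran and Tomioka \cite{KTT} conjectured that random $2r$-regular patterns are completable, and observed that their algorithms do not handle such patterns. Gamarnik and Misra \cite{GM} studied the edge least squares iteration, proved its convergence for positive matrices of rank one, and found a phase transition numerically at ranks two and three. Our second stage is a normalized form of their iteration. Spectral detection from a bounded number of random entries per row is treated in \cite{SKZ,BCN}.

Several other ingredients have known sources. We pass between vertex and edge vectors by the Ihara--Bass substitution, and we build approximate eigenvectors from a Kesten--Stigum martingale, as in \cite{BLM}. Following a recursion on a tree by an expansion argument is a method from coding theory \cite{BM}. Kelner et al.\ \cite{KLLST} drop rows and repair them later in matrix completion, using fresh random samples.

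\subsection{Notations and Organization}

We write $|x|$ for the Euclidean norm of a vector at one vertex or edge, and $\hat x=x/|x|$. For a family $\Delta=(\Delta_a)$ we write $\|\Delta\|^2=\sum_a|\Delta_a|^2$, and $\Delta_B$ is its restriction to $B$, viewed as a matrix with rows $\Delta_a$. For other matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $F^+$ is the pseudoinverse.

The positive constants $c,C$ depend only on $\eps$ and may change between occurrences. We always assume that $r$ is large in terms of $\eps$. Constants in $O_d(\cdot)$ may also depend on $r$ and $d$. The symbol $o(\cdot)$ and the phrase ``with high probability'' (w.h.p.) refer to $n\to\infty$ with $r,d$ fixed. The symbol $o_\ell(1)$ denotes a bound that is independent of $n$ and tends to zero as $\ell\to\infty$.

Section \ref{sec:pre} states the assumptions, and Section \ref{sec:main} presents the algorithm and the theorems. Section \ref{sec:proof} proves Theorem \ref{thm:main}. The lower bound is proved in the Appendix.

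\section{Preliminaries}\label{sec:pre}

\subsection{Ramanujan Graph}

Let $\mG=\mG_n$ be a simple $d$-regular bipartite graph with $n$ row vertices, $n$ column vertices, edge set $\Omega$ and biadjacency matrix $G$. We use $i$ for rows, $j$ for columns, and $a,b,k$ for arbitrary vertices. The set of neighbors of $a$ is $N(a)$. We assume:
\begin{itemize}
\item $\mathscr G_1$: the second singular value of $G$ is at most $2\sqrt d$.
\item $\mathscr G_2$: for every fixed $L$, the ball of radius $L$ is a tree around all but $o(n)$ vertices.
\end{itemize}
The graph is Ramanujan if the second singular value is at most $2\sqrt{d-1}$. Ab\'ert, Glasner and Vir\'ag \cite[Theorem 4]{AGV} proved that every sequence of $d$-regular Ramanujan graphs with $n\to\infty$ satisfies $\mathscr G_2$. So all such sequences are covered. They exist for every $d\ge3$ \cite{MSS}, and they include the bipartite graphs of \cite{LPS}.

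\subsection{Random Factor Model}

Let $M^*=UV^\tp$, where $U,V\in\R^{n\times r}$ have independent standard Gaussian entries. Denote their rows by $u_i$ and $v_j$. We call $g_i=u_i$ and $g_j=v_j$ the \emph{labels} of the vertices, so the observation on an edge $ab$ is $M_{ab}=\la g_a,g_b\ra$. Throughout,
\begin{equation}\label{eq:range}
0<\eps\le\tfrac13,\qquad (2+\eps)r\le d\le r/\eps .
\end{equation}
The average over vertices of a square-integrable function of the labels in a ball of fixed radius is within $o(1)$ of its mean w.h.p., by Chebyshev's inequality. We refer to this as the law of large numbers.

The strong incoherence condition of \cite{BJ,XLL} asks that every set of $d$ rows of each singular vector matrix be nearly isotropic after scaling by $\sqrt{n/d}$. It fails in this model, because the $d$ shortest rows of $U$ tend to zero. We do not use it.

\section{Problem Setup and Main Results}\label{sec:main}

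\subsection{Non-Backtracking Least Squares}

Algorithm \ref{alg:init} keeps an estimate $x_{a\to b}$ of $g_a$ for each directed edge. Put
\[
\theta=\E|\la e_1,\hat g_a\ra|,\qquad \zeta_*=(d-1)\theta,\qquad \gamma=\gamma_0\eps^2,
\]
where $\gamma_0$ is a small absolute constant. The positive numbers $\alpha_t$ depend only on $r,d,\eps$ and are defined in \eqref{eq:alpha}. If a step involves a division by zero or a nonunique minimizer, its result is an arbitrary nonzero vector.

\begin{algorithm}[ht]
\caption{Initialization}\label{alg:init}
\begin{enumerate}
\item Let $A$ be the symmetric $2n\times2n$ matrix with $A_{ab}=\sign M_{ab}$ on edges and zeros elsewhere. Let $H\in\R^{2n\times r}$, with rows $H_a$, be an orthonormal basis of its top $r$ eigenvectors. For each directed edge set
\[
\nu_{a\to b}=\Big(\frac1{d-1}\sum_{k\in N(a)\setminus b}M_{ak}^2\Big)^{1/2},\qquad
x^0_{a\to b}=\nu_{a\to b}\,\frac{\zeta_*H_a-A_{ab}H_b}{|\zeta_*H_a-A_{ab}H_b|}.
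\]
\item For $t=0,\dots,d-1$ and each directed edge, compute
\[
\tilde x=\mathop{\arg\min}_{x\in\R^r}\sum_{k\in N(a)\setminus b}\frac{(M_{ak}-\la x,x^t_{k\to a}\ra)^2}{|x^t_{k\to a}|^2}.
\]
Let $x^{t+1}_{a\to b}$ be the point nearest to $\tilde x/\alpha_t$ with norm in $[(1-\gamma)\nu_{a\to b},(1+\gamma)\nu_{a\to b}]$.
\item Output $Z^0=(z^0_a)$, where $z_a^0=x^d_{a\to b}$ and $b$ is the first neighbor of $a$.
\end{enumerate}
\end{algorithm}

\subsection{Gradient Descent with Pruning}

For $Z=(z_a)$, let $F_a(Z)$ be the $d\times r$ matrix with rows $z_b$, $b\in N(a)$.

\begin{definition}\label{def:bal}
A vertex $a$ is \emph{balanced} for $Z$ if $|z_a|^2\le2d$ and, for all $x\in\R^r$ and all $I\subset N(a)$ with $|I|\le40\sqrt d$,
\[
\frac d{20}|x|^2\le|F_a(Z)x|^2\le4d|x|^2,\qquad
\sum_{b\in I}\la x,z_b\ra^2\le\Big(\frac12-\frac\eps{10}\Big)|F_a(Z)x|^2 .
\]
\end{definition}

For a set $\mC$ of \emph{active} vertices, let $\res$ be the vector of residuals $\la z_a,z_b\ra-M_{ab}$ on the edges inside $\mC$, and let $\mL_\mC(Z)=\frac12\|\res\|^2$. Put $\tau=d^{-\log d}$.

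\begin{algorithm}[ht]
\caption{Gradient descent with pruning}\label{alg:gd}
Start with $Z=Z^0$, and let $\mC$ be the set of vertices that are balanced for $Z^0$. To \emph{prune} is to apply the following rules until none applies:
\begin{itemize}
\item[(P1)] remove from $\mC$ a vertex with $|z_a-z_a^0|>\tau$;
\item[(P2)] remove both ends of an edge inside $\mC$ with $|\res_{ab}|>\tau^3$;
\item[(P3)] remove a vertex that has more than $6\sqrt d$ neighbors outside $\mC$.
\end{itemize}
\begin{enumerate}
\item Prune. Then repeat $K$ times: set $Z\leftarrow Z-\frac1{20d}\nabla\mL_\mC(Z)$ and prune.
\item Restore the removed vertices in at most $\log_2n+1$ rounds. In each round, every $a\notin\mC$ with at least $d/2$ neighbors in $\mC$ solves $\la z_a,z_b\ra=M_{ab}$ for $r$ of these neighbors and joins $\mC$.
\item Output $\hat M=XY^\tp$ in factored form, where $X$ and $Y$ have rows $z_i$ and $z_j$.
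\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,\frac13]$ there are $r_0$ and $C$ with the following property. Fix $r\ge r_0$ and $(2+\eps)r\le d\le r/\eps$. Let $\mG_n$ be any sequence of $d$-regular bipartite Ramanujan graphs, or more generally any sequence satisfying $\mathscr G_1$ and $\mathscr G_2$. Let $M^*=UV^\tp$ have independent standard Gaussian factors. With probability tending to one as $n\to\infty$, Algorithms \ref{alg:init} and \ref{alg:gd} give
\[
\|\hat M-M^*\|_F\le\eta\quad\text{for all }\eta\in(0,1)\text{ and all }K\ge d^C\big(\log^2n+\log(1/\eta)\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
In the same model, let $|\Omega|=dn$, where $d<2r$ is an integer and $n>r^2$. Every measurable estimator based on the entries in $\Omega$ equals $M^*$ with probability zero.
\end{theorem}

\begin{remark}
Apart from computing $H$, the algorithms use $O_d(nK)$ operations on real numbers. The proof shows that the top $r$ eigenvalues of $A$ are separated from the rest by a gap independent of $n$, and it tolerates an error $o(1)$ in $H$. Subspace iteration on $A+dI$ from a random start thus finds a suitable $H$ in $O_d(n\log n)$ operations.
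\end{remark}

\begin{remark}
The theorem is asymptotic and concerns exact arithmetic. We have not optimized $r_0$, the required size of $n$, or the dependence of the running time on $d$; for example, Definition \ref{def:bal} is tested by enumeration. The condition number of $M^*$ tends to one in this model. We make no claim for ill-conditioned matrices or small ranks.
\end{remark}

\section{Convergence Analysis}\label{sec:proof}

\subsection{Proof Sketch}

The proof rests on three propositions. The first says that Algorithm \ref{alg:init} is very accurate at almost all vertices.

\begin{proposition}[Initialization]\label{prop:init}
There is $c_1=c_1(\eps)>0$ such that the following holds w.h.p.\ for $\delta=e^{-c_1d}$. After a common rotation of the vectors $z_a^0$,
\begin{equation}\label{eq:acc}
|z_a^0-g_a|\le\delta\ \text{ outside a set $\mW$ of at most $\delta n$ vertices.}
\end{equation}
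\end{proposition}

Here and below, rotations include reflections. Algorithm \ref{alg:gd} commutes with them, so we may assume \eqref{eq:acc}. The next two propositions hold simultaneously for all $Z^0$ satisfying \eqref{eq:acc}. Thus it does not matter that $Z^0$ depends on the data.

For a subgraph $\mH$, define the Jacobian
\[
(J_{Z,\mH}\Delta)_{ab}=\la\Delta_a,z_b\ra+\la z_a,\Delta_b\ra\qquad(ab\text{ an edge of }\mH),
\]
where $\Delta$ is indexed by the vertices of $\mH$. Call $\mH$ \emph{sound} for $Z$ if each of its vertices is balanced for $Z$ and has degree at least $d-36\sqrt d$ in $\mH$.

\begin{proposition}[Local curvature]\label{prop:curv}
There is $D=d^C$ such that the following holds w.h.p. Let $Z^0$ satisfy \eqref{eq:acc}, and let $\mH$ be sound for $Z^0$ and miss at most $e^{-2\sqrt d}n$ edges of $\mG$. Then for every $\Delta$ on $\mH$,
\[
\|\Delta\|\le D\Big(\|J_{Z^0,\mH}\Delta\|+n^{-1/2}\Big\|\sum_{\text{rows }i\text{ of }\mH}z_i^0\Delta_i^\tp\Big\|_F\Big).
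\]
\end{proposition}

The last term accounts for the nonuniqueness of the factorization. For invertible $Q$, the vectors $g^Q_i=Q^\tp u_i$ and $g_j^Q=Q^{-1}v_j$ also factor $M^*$.

\begin{proposition}[Error bound]\label{prop:pl}
The following holds w.h.p. Let $Z^0$ satisfy \eqref{eq:acc}, and let $(Z,\mC)$ be a state of Algorithm \ref{alg:gd} just after pruning, with at most $e^{-3\sqrt d}n$ inactive vertices. Then for some $Q$ with $\|Q-I\|\le6\tau$,
\[
\sum_{a\in\mC}\min\big(|z_a-g_a^Q|,d\tau\big)^2\le6D^2\|\res\|^2,
\qquad\text{and}\qquad
\|\nabla\mL_\mC(Z)\|\ge\frac{\|\res\|}{5D}.
\]
\end{proposition}

The gradient bound gives linear convergence on the active set. The decrease of the loss in turn limits the number of vertices that are ever removed.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:small}
Assume $\mathscr G_1$, and let $n$ be large.
\begin{enumerate}
\item[(a)] If a symmetric matrix is supported on the edges and has entries in $[-1,1]$, its principal submatrix on a set $S$ has norm at most $2\sqrt d+d|S|/n$.
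\item[(b)] A set $S$ with $|S|\le n/\sqrt d$ spans at most $2\sqrt d|S|$ edges. They can be oriented with all out-degrees at most $4\sqrt d$.
\item[(c)] Build a set one vertex at a time. Suppose that at most $m\le n/(2\sqrt d)$ additions are arbitrary, and that every other added vertex has more than $6\sqrt d$ neighbors among the earlier ones. Then there are at most $m/2$ additions of the second kind.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $x^\tp Gy\le\frac dn\|x\|_1\|y\|_1+2\sqrt d\|x\|\|y\|$, applied to absolute values. Testing (a) on the indicator of $S$ gives the edge count. For the orientation, repeatedly delete a vertex of minimum degree and direct its remaining edges outward. For (c), stop when the number $m'$ of additions of the second kind first exceeds $m/2$. The set then spans more than $6\sqrt d\,m'>2\sqrt d(m+m')$ edges, contrary to (b).
\end{proof}

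The \emph{closure} of a set $B$ is obtained by adding vertices with more than $6\sqrt d$ neighbors in the current set for as long as possible. It has size at most $\frac32|B|$ when $|B|\le n/(2\sqrt d)$.

\begin{lemma}\label{lem:spread}
Let $T$ be a symmetric block matrix indexed by vertices, with blocks of fixed size, such that $T_{ab}=0$ unless $a=b$ or $ab$ is an edge. Suppose that its principal submatrices on at most $\beta n$ vertices have norm at most $\rho$.
\begin{enumerate}
\item[(a)] If $|B|(d+1)^t\le\beta n$, then $\|(T^tx)_B\|\le\rho^t\|x\|$ for all $x$.
\item[(b)] For fixed $\beta>0$ and $\rho'>\rho$, the number of eigenvalues of modulus at least $\rho'$ is $o(n)$, uniformly in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y$ is supported on $B$, then $y,Ty,\dots,T^ty$ are supported on one set of at most $\beta n$ vertices. Hence $\|T^ty\|\le\rho^t\|y\|$, and (a) follows by duality. Taking coordinate vectors for $y$ gives $\tr T^{2t}=O_d(n\rho^{2t})$ for $t=\lfloor\log_{d+1}(\beta n)\rfloor$. This proves (b).
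\end{proof}

\begin{lemma}\label{lem:net}
Fix $\Lambda$ and $q$. Let $f_a:\R^q\to\R$, $a\in S$, be at most $2n$ independent random functions, each bounded by $\Lambda$ and $\Lambda$-Lipschitz. Let $\mK\subset(\R^q)^S$ be a deterministic subspace of dimension $o(n)$. Then w.h.p.
\[
\sup_{y\in\mK,\ \|y\|^2\le\Lambda n}\Big|\sum_{a\in S}(f_a-\E f_a)(y_a)\Big|=o(n).
\]
The rate depends only on $\Lambda$ and the bound on the dimension.
\end{lemma}

\begin{proof}
Fix $\xi>0$. The set has a $\xi\sqrt n$-net of size $e^{o(n)}$. By Hoeffding's inequality, the sum is at most $\xi n$ in modulus on the whole net, except with exponentially small probability. Moving to a nearest point of the net changes the sum by at most $3\Lambda\xi n$.
\end{proof}

Write $F_a=F_a(g)$, let $P_a$ be the orthogonal projection of $\R^{N(a)}$ onto the column space of $F_a$, and let $P_a^\perp=I-P_a$.

\begin{lemma}\label{lem:typ}
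With probability $1-e^{-cd}$, a given vertex $a$ is \emph{typical}, which means:
\begin{enumerate}
\item[(a)] it is balanced for every $Z$ with $|z_b-g_b|\le1/d$ for all $b\in N(a)\cup\{a\}$;
\item[(b)] $\sum_{b\in I,\,k\notin I}(P_a)_{bk}^2\ge c$ for every nonempty proper subset $I$ of $N(a)$.
\end{enumerate}
Consequently, w.h.p.\ the sum of $1+|g_a|^2$ over atypical vertices is at most $e^{-cd}n$.
\end{lemma}

\begin{proof}
Each of the following events has probability $1-e^{-cd}$. We have $|g_a|^2\le d$, and the singular values of $F_a$ are within $\sqrt r+0.05\sqrt d$ of $\sqrt d$. For a unit vector $y$, the variable $|P_ay|^2$ has a beta distribution with mean $r/d\le\frac12-\frac\eps6$, and it deviates by $\eps/60$ with probability at most $e^{-cd}$. A union bound over $e^{O(\sqrt d\log d)}$ net points shows that all principal submatrices of $P_a$ of order at most $40\sqrt d$ have norm at most $\frac12-\frac{2\eps}{15}$. So Definition \ref{def:bal} holds with room to spare, and a perturbation of $F_a$ of norm $d^{-1/2}$ preserves it.

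For (b), write $P_ae_b=pe_b+\sqrt{p(1-p)}\,y$, where $p=(P_a)_{bb}$ and $y$ is uniform on the unit sphere of $e_b^\perp$. With probability $1-e^{-cd}$, for every $b$ we have $\eps/2\le p\le1/2$, and at most $d/4$ coordinates of $y$ have modulus below $0.1/\sqrt d$. Choose $b$ on the smaller side of the partition. The last assertion follows from the Cauchy--Schwarz inequality and the law of large numbers.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\mH$ be sound for $Z$, and let $J=J_{Z,\mH}$. Then $\|J\|^2\le8d$, and $J^\tp J$ has $o(n)$ eigenvalues that are at most $1$. Moreover,
\begin{equation}\label{eq:deloc}
\|\Delta_B\|\le e^{-cd^{1/3}}\|\Delta\|+\|J\Delta\|\qquad\text{whenever }|B|\le e^{-\sqrt d}n .
\end{equation}
\end{lemma}

\begin{proof}
Put $s^2=\sum_a|F_a(Z)\Delta_a|^2$. Then $\|J\Delta\|^2\le2s^2\le8d\|\Delta\|^2$.

Suppose that $\Delta$ is supported on at most $n/\sqrt d$ vertices. Orient the edges inside the support by Lemma \ref{lem:small}(b), and direct edges with one end in the support toward that end. Each coordinate of $J\Delta$ has one term containing $\Delta$ at the head and one containing $\Delta$ at the tail. At a vertex of the support, at most $40\sqrt d$ edges are outgoing or absent from $\mH$. So the head terms have total square at least $(\frac12+\frac\eps{10})s^2$, and the tail terms have total square at most $(\frac12-\frac\eps{10})s^2$. The triangle inequality gives $\|J\Delta\|^2\ge cs^2\ge cd\|\Delta\|^2$.

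Thus Lemma \ref{lem:spread} applies to $T=I-J^\tp J/(8d)$ with $\beta=d^{-1/2}$ and $\rho=1-c$. Part (b) gives the eigenvalue count. Part (a) with $t=\lfloor d^{1/3}\rfloor$ gives \eqref{eq:deloc}, because $\|\Delta-T^t\Delta\|\le t\|J\Delta\|/\sqrt{8d}$.
\end{proof}

\subsection{Proof of Local Curvature and the Error Bound}

We first treat bounded directions at the true labels. Let $J_*=J_{g,\mG}$.

\begin{lemma}\label{lem:bounded}
W.h.p., every $\Delta$ with $\max_a|\Delta_a|\le e^{\sqrt d}$ satisfies
\[
\|\Delta\|^2\le d^C\Big(\|J_*\Delta\|^2+\frac1n\Big\|\sum_iu_i\Delta_i^\tp\Big\|_F^2\Big)+e^{-cd}n .
\]
\end{lemma}

\begin{proof}
In this proof, $x\lesssim y$ means $x\le d^Cy+e^{-cd}n$. The second term absorbs factors $e^{O(\sqrt d)}$. By Lemma \ref{lem:typ}, it also absorbs the contribution of atypical vertices to every sum in Step 2.

\emph{Step 1.} Let $R=e^{2\sqrt d}$. We show that w.h.p.
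\begin{equation}\label{eq:local}
\sum_a\|P_a^\perp\Delta_{N(a)}\|_F^2\lesssim\|J_*\Delta\|^2\qquad\text{for all $\Delta$ with }\max_a|\Delta_a|\le R .
\end{equation}
Partition the vertices into at most $d^2+1$ classes, each with pairwise distances at least three. It suffices to bound the sum over one class $S$.

Let $g'$ be obtained from $g$ by resampling the labels on $S$. Let $B$ be the closure of the set of vertices that are not balanced for $g'$. W.h.p.\ $|B|\le e^{-cd}n$. The subgraph $\mH$ induced on the complement of $S\cup B$ is sound for $g'$, and $J:=J_{g',\mH}$ equals $J_{g,\mH}$. Let $\mK$ be spanned by the eigenvectors of $J^\tp J$ with eigenvalue at most $1$, extended by zero. By Lemma \ref{lem:sound}, it has dimension $o(n)$. It is a function of $g'$, and hence independent of the labels $g_a$, $a\in S$.

Let $y$ be the projection of $\Delta$ onto $\mK$, and let $\bar y_b$ be the projection of $y_b$ onto the ball of radius $R$. Then
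\begin{equation}\label{eq:ybar}
\|(\bar y-\Delta)_{S^c}\|^2\le\|(y-\Delta)_{S^c}\|^2\le\|J_*\Delta\|^2+R^2|B| .
\end{equation}
Condition on $g'$. For $a\in S$, set $\tilde g_a=g_a/\max(1,|g_a|)$ and $f_a(y)=|P_a^\perp\bar y_{N(a)}\tilde g_a|^2$. These are independent bounded Lipschitz functions of disjoint groups of coordinates. Since $\E\tilde g_a\tilde g_a^\tp\succeq I/(2r)$, Lemma \ref{lem:net} gives, uniformly in $\Delta$,
\[
\sum_{a\in S}\|P_a^\perp\bar y_{N(a)}\|_F^2\le2r\sum_{a\in S}f_a(y)+o(n).
\]
The coordinates of $J_*\Delta$ on the edges at $a$ form the vector $F_a\Delta_a+\Delta_{N(a)}g_a$, and $P_a^\perp F_a=0$. Hence $\sum_{a\in S}|P_a^\perp\Delta_{N(a)}\tilde g_a|^2\le\|J_*\Delta\|^2$. Using \eqref{eq:ybar} to replace $\bar y$ by $\Delta$ on both sides proves \eqref{eq:local}.

\emph{Step 2.} Now let $\max_a|\Delta_a|\le e^{\sqrt d}$, and put $E=\|J_*\Delta\|^2$. Define $Q_i=(F_i^+\Delta_{N(i)})^\tp$ for typical rows and $Q_i=0$ for the other rows. Then $\|Q_i\|_F\le5e^{\sqrt d}$, and \eqref{eq:local} gives
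\begin{equation}\label{eq:Qi}
\sum_{(i,j)\in\Omega}|\Delta_j-Q_iv_j|^2\lesssim E .
\end{equation}
To show that the $Q_i$ nearly agree, we apply \eqref{eq:local} to new directions. For coordinates $p,q\le r$, define
\[
\Delta'_i=-(u_i)_q\,Q_i^\tp e_p,\qquad\Delta'_j=(\Delta_j)_p\,e_q .
\]
These vectors have norm at most $R$, and $(J_*\Delta')_{ij}=(u_i)_q(\Delta_j-Q_iv_j)_p$. So $\|J_*\Delta'\|^2\lesssim E$. Column $s$ of $\Delta'_{N(j)}$ is $-\Gamma_jF_je_q$, where $\Gamma_j$ is diagonal with entries $(Q_i)_{ps}$, $i\in N(j)$. Summing \eqref{eq:local} over $q$ gives $\sum_j\|P_j^\perp\Gamma_jF_j\|_F^2\lesssim E$. For typical $j$,
\[
\|P_j^\perp\Gamma_jF_j\|_F^2\ge\frac d{20}\|P_j^\perp\Gamma_jP_j\|_F^2
=\frac d{40}\sum_{i,i'\in N(j)}(P_j)_{ii'}^2\big((Q_i)_{ps}-(Q_{i'})_{ps}\big)^2 .
\]
Sort the diagonal entries of $\Gamma_j$ and split them at the largest gap. By Lemma \ref{lem:typ}(b), the last sum is at least $cd^{-2}$ times the square of their range. Summing over $p$ and $s$, we obtain
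\[
\sum_j\sum_{i,i'\in N(j)}\|Q_i-Q_{i'}\|_F^2\lesssim E .
\]
By $\mathscr G_1$, the left side is at least $2(d^2-4d)\sum_i\|Q_i-\bar Q\|_F^2$, where $\bar Q$ is the average of the $Q_i$. With \eqref{eq:Qi}, this yields $\sum_j|\Delta_j-\bar Qv_j|^2\lesssim E$. The identity
\[
\la\Delta_i+\bar Q^\tp u_i,v_j\ra=(J_*\Delta)_{ij}-\la u_i,\Delta_j-\bar Qv_j\ra
\]
then yields $\sum_i|\Delta_i+\bar Q^\tp u_i|^2\lesssim E$. Finally, $U^\tp U/n$ and $V^\tp V/n$ tend to $I$. It follows that $n\|\bar Q\|_F^2\lesssim E+\frac1n\|\sum_iu_i\Delta_i^\tp\|_F^2$ and $\|\Delta\|^2\lesssim E+n\|\bar Q\|_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:curv}]
Write $J=J_{Z^0,\mH}$. Normalize $\|\Delta\|^2=n$ and extend $\Delta$ by zero. Let $B_0$ consist of $\mW$, the ends of the edges missing from $\mH$, and the vertices with $|\Delta_a|>e^{\sqrt d}$. Let $B$ consist of $B_0$ and its neighbors. Then $|B|\le(d+1)(\delta+3e^{-2\sqrt d})n\le e^{-\sqrt d}n$.

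Let $\Delta'$ be $\Delta$ with its values on $B$ set to zero. Every edge that meets the support of $\Delta'$ lies in $\mH$ and avoids $\mW$. Therefore
\begin{align*}
\|J_*\Delta'\|&\le\|J\Delta\|+\sqrt{8d}\,\|\Delta_B\|+\delta\sqrt{2d}\,\|\Delta\|,\\
n^{-1/2}\Big\|\sum_iu_i\Delta_i'^\tp-\sum_iz_i^0\Delta_i^\tp\Big\|_F&\le\sqrt{2d}\,\|\Delta_B\|+\delta\|\Delta\| .
\end{align*}
In $\|\Delta\|\le\|\Delta'\|+\|\Delta_B\|$, bound $\|\Delta'\|$ by Lemma \ref{lem:bounded} and then $\|\Delta_B\|$ by \eqref{eq:deloc}. We obtain the claimed inequality with an extra term $d^Ce^{-cd^{1/3}}\|\Delta\|$ on the right. This term is at most $\|\Delta\|/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pl}]
Let $I_0$ be the set of active rows outside $\mW$. It omits at most $2e^{-3\sqrt d}n$ rows. W.h.p.\ $U^\tp U/n=I+o(1)$ and $\sum_i|u_i|^4\le d^2n$. By the Cauchy--Schwarz inequality, $\frac1n\sum_{I_0}z_i^0u_i^\tp$ and $\frac1n\sum_{I_0}z_i^0(z_i^0)^\tp$ are then within $1/2$ of $I$. So there is a unique $Q$ for which $\Delta_a=z_a-g_a^Q$ satisfies
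\begin{equation}\label{eq:gauge}
\sum_{i\in I_0}z_i^0\Delta_i^\tp=0 .
\end{equation}
Since $|z_i-u_i|\le2\tau$ on $I_0$, we have $\|Q-I\|\le\frac2n\sqrt{2n}\cdot2\tau\sqrt n\le6\tau$. It follows that the set $S=\{a\in\mC:|\Delta_a|>d\tau\}$ is contained in $\mW$.

By Lemma \ref{lem:small}(b), at most $|S|/5$ vertices of $S$ have more than $20\sqrt d$ neighbors in $S$. The closure $S'$ of these vertices has size at most $0.3|S|$. Let $\mH$ be the subgraph induced on $\mC\setminus S'$, with the edges inside $S$ deleted. Each vertex of $\mH$ has lost at most $(6+6+20)\sqrt d$ edges, and Proposition \ref{prop:curv} applies. Put $s=\|\Delta_{\mC\setminus S'}\|$, and note that $s^2\ge0.7|S|(d\tau)^2$.

On every active edge,
\begin{equation}\label{eq:res}
\res_{ab}=\la\Delta_a,z_b\ra+\la z_a,\Delta_b\ra-\la\Delta_a,\Delta_b\ra .
\end{equation}
An edge of $\mH$ has an end outside $S$, so there \eqref{eq:res} differs from $(J_{Z^0,\mH}\Delta)_{ab}$ by at most $2d\tau(|\Delta_a|+|\Delta_b|)$. Hence $\|J_{Z^0,\mH}\Delta\|\le\|\res\|+3d^{3/2}\tau s$. By \eqref{eq:gauge}, the sum of $z_i^0\Delta_i^\tp$ over the rows of $\mH$ has norm at most
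\[
\sqrt{2d}\,\big(|S'|d\tau+\sqrt{\delta n}\,s\big)\le2\sqrt{2d\delta n}\,s .
\]
Both $\tau$ and $\delta$ are smaller than every fixed negative power of $d$. So Proposition \ref{prop:curv} gives $s\le2D\|\res\|$. The first assertion follows, since its left side is at most $s^2+|S'|(d\tau)^2\le\frac32s^2$.

Let $\Delta^\circ$ be $\Delta_\mC$ with its values on $S$ set to zero, and let $J$ be the Jacobian at $Z$ on the active edges. On an edge that avoids $S$, \eqref{eq:res} gives $|(J\Delta^\circ-\res)_{ab}|\le|\Delta_a||\Delta_b|$. On an edge that meets $S$, this difference is at most $2d^{3/2}\tau+\tau^3\le1$. By the first assertion,
\[
\|J\Delta^\circ-\res\|_1\le d\|\Delta^\circ\|^2+d|S|\le6D^2\tau^{-2}\|\res\|^2 .
\]
Rule (P2) ensures that $\|\res\|_\infty\le\tau^3$. Hence
\[
\la\nabla\mL_\mC(Z),\Delta^\circ\ra=\la\res,J\Delta^\circ\ra\ge(1-6D^2\tau)\|\res\|^2\ge\tfrac12\|\res\|^2 .
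\]
Since $\|\Delta^\circ\|\le\sqrt6D\|\res\|$, the gradient bound follows.
\end{proof}

\subsection{Initialization Behaves Well}

We first show that $A$ has at most $r$ large eigenvalues. We then identify the eigenvectors with functions on the infinite tree, where the least squares step can be analyzed.

On $L^2$ of the unit sphere with its uniform probability measure, define $(\mathsf K\psi)(u)=\E_v[\sign\la u,v\ra\psi(v)]$. This operator is scalar on the spherical harmonics of each degree. It vanishes in even degrees and equals $\theta$ on linear functions, where $2/(\pi r)\le\theta^2\le1/r$. Its Hilbert--Schmidt norm is $1$, and each space of harmonics of degree at least three has dimension at least $r^2$. So $\mathsf K$ has norm at most $1/r$ on the orthogonal complement of the linear functions, and $\|\mathsf K\|=\theta$. Since $d\ge2r$ and $4/\pi>1.27$,
\begin{equation}\label{eq:KS}
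\zeta_*^2\ge1.25\,d .
\end{equation}

Put $\lambda(\zeta)=\zeta+(d-1)/\zeta$, $\zeta_0=\sqrt{1.1d}$ and $\lambda_0=\lambda(\zeta_0)\ge2.002\sqrt d$. Fix a sequence $\xi_n\to0$. Call $(h,\zeta)\in\R^{2n}\times[\zeta_0,d-1]$ \emph{admissible} if $\|h\|^2=n$ and $\|Ah-\lambda(\zeta)h\|\le\xi_n\sqrt n$. For such a pair define
\[
w_{a\to b}=\frac{\zeta h_a-A_{ab}h_b}{\zeta^2-1}.
\]
Direct substitution gives
\begin{equation}\label{eq:ihara}
\zeta w_{a\to b}=h_a-A_{ab}w_{b\to a},\qquad
h_a\approx\sum_{b\in N(a)}A_{ab}w_{b\to a},\qquad
\sum_{b\in N(a)}w_{a\to b}\approx\frac{d-1}\zeta h_a,
\end{equation}
where $\approx$ allows an error vector of norm $o(\sqrt n)$.

By Lemma \ref{lem:small}(a), Lemma \ref{lem:spread} applies to $A$ and its principal submatrices with $\rho=2.0005\sqrt d$ and $\beta=0.0005/\sqrt d$. For each fixed $t$, an admissible $h$ therefore satisfies
\begin{equation}\label{eq:ui}
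\|h_B\|\le\big((\rho/\lambda_0)^t+o(1)\big)\sqrt n\qquad\text{if }|B|\le\beta(d+1)^{-t}n .
\end{equation}
In particular, any $o(n)$ vertices may be ignored in the sums below.

The next lemma allows us to treat the values of $w$ entering a small ball as independent of the labels inside it. Fix a radius, $0$ or $1$. Let $B_a$ be the ball of that radius around $a$, and let $w^a$ list the values $w_{k\to b}$ with $k\notin B_a$ and $b\in B_a$.

\begin{lemma}\label{lem:cavity}
Let $f_a(y)$ be polynomials of degree at most two. Assume that their coefficients are functions of the labels in and adjacent to $B_a$, bounded uniformly in $a$ and $n$. Let $\bar f_a$ be obtained by averaging the coefficients over the labels in $B_a$. Then w.h.p., uniformly over admissible pairs,
\[
\sum_a(f_a-\bar f_a)(w^a)=o(n).
\]
\end{lemma}

\begin{proof}
Only $O_d(n/R^2)$ vertices have $|w^a|>R$. By \eqref{eq:ui}, composing each $f_a$ with the projection onto the ball of radius $R$ changes the sum by at most $(o_R(1)+o(1))n$. We may thus assume that the $f_a$ are bounded and Lipschitz.

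Fix $L$. Discard the $o(n)$ vertices whose ball of radius $L+3$ is not a tree. Partition the others into a bounded number of classes with pairwise distances greater than $2L+6$. For a class $S$, let $B=\bigcup_{a\in S}B_a$, and let $A_0$ be the principal submatrix of $A$ on $B^c$. Let $\mK$ be spanned by the eigenvectors of $A_0$ with eigenvalues of modulus at least $2.001\sqrt d$. It has dimension $o(n)$ and does not depend on the labels in $B$.

Write $\lambda=\lambda(\zeta)$, and set
\[
q=A_{B^c,B}h_B,\qquad y=h_{B^c}-\sum_{t<L}\lambda^{-t-1}A_0^tq .
\]
Then $(\lambda-A_0)y\approx(A_0/\lambda)^Lq$. Projecting onto $\mK^\perp$ gives
\[
\dist(y,\mK)\le o_L(1)\|h_B\|+o(\sqrt n).
\]
Consider an edge $kb$ with $k\notin B$ and $b\in B$. In $\mG\setminus B$, the ball of radius $L$ around $k$ is a $(d-1)$-ary tree that contains no other neighbor of $B$. Signs cancel along closed walks in a tree. So $(A_0^tq)_k=m_tA_{kb}h_b$ for $t<L$, where $m_t$ counts closed walks of length $t$ at the root of the $(d-1)$-ary tree. The series $\sum_tm_t\lambda^{-t-1}$ converges, uniformly for $\lambda\ge\lambda_0$, to the smaller root of $(d-1)x^2-\lambda x+1$, which is $1/\zeta$. Therefore
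\[
\Big|w_{k\to b}-\frac\zeta{\zeta^2-1}y_k\Big|\le o_L(1)|h_b| .
\]

It follows that $(w^a)_{a\in S}$ is within $o_L(1)\|h_B\|+o(\sqrt n)$ of the restriction of $\mK$ to the neighbors of $B$. Conditionally on the labels outside $B$, the functions $f_a$, $a\in S$, are independent with means $\bar f_a$. Lemma \ref{lem:net} applies at the nearest point of this subspace. The quantities $\|h_B\|^2$ sum to at most $(d+1)n$ over all classes. By the Cauchy--Schwarz inequality, passing to the nearest points thus costs $(o_L(1)+o(1))n$ in total. Let $n$, $L$ and $R$ tend to infinity in that order.
\end{proof}

\begin{lemma}\label{lem:outliers}
W.h.p.\ $A$ has at most $r$ eigenvalues in $[\lambda_0,\infty)$.
\end{lemma}

\begin{proof}
Let $(h,\zeta)$ be admissible, and put $\mu_1=\sum_ih_i\hat u_i$ and $\mu_2=\sum_jh_j\hat v_j$. Apply Lemma \ref{lem:cavity} with radius $0$ to the coordinates of $\hat g_a\sum_bA_{ab}y_b$, separately on the two sides of the graph. The average of $\hat g_aA_{ab}$ over $g_a$ is $\theta\hat g_b$. So \eqref{eq:ihara} gives
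\begin{equation}\label{eq:means}
\mu_1=(\zeta_*/\zeta)\mu_2+o(n),\qquad\mu_2=(\zeta_*/\zeta)\mu_1+o(n).
\end{equation}
We next show that these vectors cannot be small. Define functions on the sphere by
\[
\Phi_a=\sign\la\,\cdot\,,g_a\ra,\qquad\psi_a=\sum_{b\in N(a)}w_{b\to a}\Phi_b,\qquad\psi_{b\to a}=\psi_b-w_{a\to b}\Phi_a .
\]
Since $h_a\approx\psi_a(\hat g_a)$, Lemma \ref{lem:cavity} with radius $0$ gives $\sum_a\|\psi_a\|^2=n+o(n)$. By \eqref{eq:ihara}, we also have $\zeta h_a\approx\sum_bA_{ab}\psi_{b\to a}(\hat g_b)$. Apply Lemma \ref{lem:cavity} with radius $1$ to the square of this expression. When $g_a$ and the functions $\psi_{b\to a}$ are held fixed, its terms are independent with means $(\mathsf K\psi_{b\to a})(\hat g_a)$. Hence
\begin{equation}\label{eq:second}
\zeta^2n\le\sum_a\sum_{b\in N(a)}\|\psi_{b\to a}\|^2+\sum_a\Big\|\mathsf K\sum_{b\in N(a)}\psi_{b\to a}\Big\|^2+o(n).
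\end{equation}
The first sum equals $(d-2)\sum_b\|\psi_b\|^2+\|w\|^2$. It is at most $dn+o(n)$, because $\|w\|^2\le dn/(\zeta-1)^2\le2n$.

For the second sum, use
\[
\sum_{b\in N(a)}\psi_{b\to a}\approx\sum_{b\in N(a)}\psi_b-\frac{d-1}\zeta h_a\Phi_a ,
\]
and split $\psi_b$ into its average over the side containing $b$ and a remainder. We bound the contribution of each part to the square root of the sum, up to $o(\sqrt n)$. The term with $\Phi_a$ contributes at most $\theta\sqrt{dn}$. The remainders contribute at most $2\theta\sqrt{dn}$, by $\mathscr G_1$. The components of the two averages orthogonal to the linear functions contribute at most $(d/r)\sqrt n$. Finally, the linear component of $\Phi_b$ is $r\theta\la\,\cdot\,,\hat g_b\ra$. By the last relation in \eqref{eq:ihara}, the linear components of the averages contribute $O_d((|\mu_1|+|\mu_2|)/\sqrt n)$. Since $d\le r/\eps$, \eqref{eq:second} becomes
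\[
1.1\,d\le\zeta^2\le d+\Big(C+O_d\Big(\frac{|\mu_1|+|\mu_2|}n\Big)\Big)^2+o(1).
\]
As $d$ is large, $(|\mu_1|+|\mu_2|)/n$ is bounded away from zero. By \eqref{eq:means}, every admissible pair then has $\zeta=\zeta_*+o(1)$ and $\mu_1\ne0$.

Apply this first to exact eigenvectors, noting that $\|A\|\le d=\lambda(d-1)$. For some sequence $\xi_n\to0$, w.h.p.\ all eigenvalues in $[\lambda_0,\infty)$ are within $\xi_n$ of $\lambda(\zeta_*)$. With this sequence, every $h$ of norm $\sqrt n$ in the span of their eigenvectors forms an admissible pair with $\zeta_*$. So the linear map $h\mapsto\mu_1\in\R^r$ is injective on that span.
\end{proof}

On $\mG$, and also on the infinite $d$-regular tree with independent Gaussian labels, define
\[
w^0_{a\to b}=\hat g_a,\qquad w^{\ell+1}_{a\to b}=\zeta_*^{-1}\sum_{k\in N(a)\setminus b}A_{ak}w^\ell_{k\to a}.
\]
These vectors are used only in the analysis. On the tree, $w^\ell_{a\to b}$ depends only on the labels on the $a$ side of the edge, and it commutes with rotations.

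\begin{lemma}\label{lem:eigvec}
On the tree, $w^\ell_{a\to b}$ converges in $L^2$ to an almost surely nonzero vector $w^\infty_{a\to b}$, and
\[
\E\la w^\infty_{a\to b},\hat g_a\ra=1,\qquad\E|w^\infty_{a\to b}-\hat g_a|^2\le4,\qquad\Var\la w^\infty_{a\to b},\hat g_a\ra\le4/r .
\]
On $\mG$, for each large fixed $\ell$, there are w.h.p.\ a scalar $s>0$ and an orthogonal matrix $O$ with
\[
\sum_{a\to b}\big|sO(\zeta_*H_a-A_{ab}H_b)-w^\ell_{a\to b}\big|^2\le o_\ell(1)n .
\]
\end{lemma}

\begin{proof}
By induction, $\E[w^\ell_{a\to b}\mid g_a]=\hat g_a$ on the tree. Given $g_a$, the terms of the recursion are independent, and $(d-1)/\zeta_*^2\le0.8$ by \eqref{eq:KS}. Hence $\E|w^{\ell+1}|^2\le1+0.8\,\E|w^\ell|^2$, so $\E|w^\ell|^2\le5$. By rotation invariance, $\Var\la w^{\ell+1}_{a\to b},\hat g_a\ra\le0.8\,\E|w^\ell|^2/r$. The differences $w^{\ell+1}-w^\ell$ obey the same recursion and have conditional mean zero. Their second moments thus shrink by a factor of at most $0.8$ at each step. This proves convergence and the three bounds.

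The limit satisfies the recursion and has a rotation invariant law. A signed sum of independent copies therefore vanishes, almost surely, only if all of them vanish. So $p=\mathbb P(w^\infty=0)$ satisfies $p=p^{d-1}$, and $p=0$ because $p\neq1$.

Put $h_a^\ell=\sum_{b\in N(a)}A_{ab}w^\ell_{b\to a}$. On the tree, the recursion gives
\[
(\zeta_*^2-1)w^\infty_{a\to b}=\zeta_*h^\infty_a-A_{ab}h^\infty_b,\qquad Ah^\infty=\lambda(\zeta_*)h^\infty ,
\]
and rotation invariance gives $\E h_a^\infty(h_a^\infty)^\tp=\sigma^2I$ with $\sigma>0$. For finite $\ell$, these identities hold up to $o_\ell(1)$ in mean square, and they involve bounded local functions. By $\mathscr G_2$ and the law of large numbers, they hold w.h.p.\ for averages over $\mG$.

Thus the columns of $h^\ell/(\sigma\sqrt{2n})$ are orthonormal up to $o_\ell(1)$. Since $\lambda(\zeta_*)>\lambda_0$, they lie within $o_\ell(1)$ of the span of the eigenvectors in Lemma \ref{lem:outliers}. That span therefore has dimension exactly $r$ and is the column space of $H$. Hence $\|HO^\tp-h^\ell/(\sigma\sqrt{2n})\|_F\le o_\ell(1)$ for some orthogonal $O$. The first identity above now gives the claim.
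\end{proof}

Run step 2 of Algorithm \ref{alg:init} on the tree, starting from $x^0_{a\to b}=\nu_{a\to b}\hat w^\infty_{a\to b}$. Writing $x^t=x^t_{a\to b}$ and $g=g_a$, define recursively
\begin{equation}\label{eq:alpha}
\alpha_t=\E\frac{\la g,x^t\ra}{|x^t|^2},\qquad\varphi_t=\E\frac{|g-\alpha_tx^t|^2}{\alpha_t^2|x^t|^2}.
\end{equation}
The next proof shows that each step essentially multiplies $\varphi_t$ by $r/(d-r-2)$. This factor crosses $1$ at the counting bound, up to an additive constant in $d$.

\begin{lemma}\label{lem:tree}
On the tree, all steps are almost surely well defined, $\alpha_t>0$, and $|x^d-g|\le e^{-cd}$ with probability at least $1-e^{-cd}$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ are absolute in this proof.

\emph{The effect of normalization.} Let $\chi=\nu_{a\to b}/|g|$, so that $(d-1)\chi^2$ is chi-square with $d-1$ degrees of freedom. Suppose that a nonzero random vector $w$ satisfies
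\begin{equation}\label{eq:hyp}
\E\la w,\hat g\ra=1,\qquad\E|w-\hat g|^2\le s\le5,\qquad\Var\la w,\hat g\ra\le3s/r .
\end{equation}
Let $p$ be a positive multiple of $w$ with $|p|\in[(1-\gamma)\chi,(1+\gamma)\chi]$. Define $\alpha,\varphi$ by \eqref{eq:alpha} for $x=|g|p$, and let $\vartheta$ be the angle between $w$ and $g$. Then
\[
\alpha=\E[|p|^{-1}\cos\vartheta],\qquad1+\varphi=\alpha^{-2}\,\E|p|^{-2}.
\]
The event $|\chi-1|>\gamma/2$ contributes at most $e^{-cd}$ to the expectations that follow, by the Cauchy--Schwarz inequality and $\E\chi^{-4}\le2$. Off this event, $|p|=1+O(\gamma)$ and the allowed interval for $|p|$ contains $1$.

Let $w_\perp$ be the part of $w$ orthogonal to $g$. Then $|\cos\vartheta-(1+|w_\perp|^2)^{-1/2}|\le4|\la w,\hat g\ra-1|$. Jensen's inequality and \eqref{eq:hyp} give $\alpha\ge(1+s)^{-1/2}-O(\gamma)>0$, and hence
\begin{equation}\label{eq:coarse}
\varphi\le s+O(\gamma).
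\end{equation}
Suppose also that $p$ is the allowed point nearest to $w$. We claim that
\begin{equation}\label{eq:fine}
\frac\varphi{1+\varphi}\le\E\Big|\hat g-\frac p{|p|^2}\Big|^2\le(1+O(\gamma))s+e^{-cd}.
\end{equation}
The left side is the minimum of $\E|\hat g-\xi p/|p|^2|^2$ over $\xi\in\R$, which proves the first inequality. For the second, the integrand equals $|\hat g-p|^2/|p|^2$, and
\[
|\hat g-p|^2=(1-|p|)^2+2|p|(1-\cos\vartheta).
\]
The same formula holds for $w$, and $|1-|p||\le|1-|w||$ off the exceptional event. If $|w|\ge1-\gamma$, the integrand is therefore at most $(1+O(\gamma))|\hat g-w|^2$. The event $|w|<1-\gamma$ has probability at most $3s/(r\gamma^2)$, and there the integrand is at most $5$. This proves \eqref{eq:fine}.

\emph{The least squares step.} The $d-1$ pairs $(g_k,x_k)$, where $x_k=x^t_{k\to a}$, are independent, rotation invariant, and independent of $g$. Let $Y$ have rows $\hat x_k$, and let $\Xi$ have rows $(g_k/\alpha_t-x_k)/|x_k|$. Almost surely $Y$ has rank $r$, and
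\[
w:=\frac{\tilde x}{\alpha_t|g|}=\hat g+T\hat g,\qquad T=Y^+\Xi .
\]
We have $I+T=0$ only if $\sum_kx_kg_k^\tp/|x_k|^2=0$. This has probability zero, since the terms are independent and have no atoms. So $w\ne0$ almost surely.

By rotation invariance and \eqref{eq:alpha}, the rows of $\Xi$ are, given $Y$, independent with mean zero and mean square norm $\varphi_t$. Hence
\[
\E T=0,\qquad\E(\tr T)^2\le\E\|T\|_F^2=\varphi_t\,\E\tr(Y^\tp Y)^{-1}.
\]
Let $\Gamma$ be a standard Gaussian matrix whose normalized rows form $Y$. Then $\E[\Gamma^\tp\Gamma\mid Y]=rY^\tp Y$. Jensen's inequality and the mean of the inverse Wishart distribution give
\[
\E\tr(Y^\tp Y)^{-1}\le r\,\E\tr(\Gamma^\tp\Gamma)^{-1}=r\rho_*,\qquad\rho_*:=\frac r{d-r-2}\le1-\frac\eps3 .
\]
The vector $\hat g$ is uniform and independent of $T$. So $\E|T\hat g|^2\le\rho_*\varphi_t$ and
\[
\E\la T\hat g,\hat g\ra^2\le r^{-2}\,\E\big[(\tr T)^2+2\|T\|_F^2\big]\le3\rho_*\varphi_t/r .
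\]
Thus \eqref{eq:hyp} holds with $s=\rho_*\varphi_t$ whenever $\varphi_t\le5$.

\emph{Iteration.} Lemma \ref{lem:eigvec} and \eqref{eq:coarse} give $\varphi_0\le5$. Then $\varphi_{t+1}\le\rho_*\varphi_t+O(\gamma)$. So $\varphi_t\le5$ for all $t$, and $\varphi_t=O(\gamma/\eps)$ for $t\ge C$. Since $\gamma=\gamma_0\eps^2$, \eqref{eq:fine} gives $\varphi_{t+1}\le(1-\eps/4)\varphi_t+2e^{-cd}$ from then on. The middle term of \eqref{eq:fine} is therefore at most $e^{-cd}$ for $p=x^d/|g|$. Markov's inequality finishes the proof, since $|g|^2\le d$ with probability $1-e^{-cd}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:init}]
Choose $c_1$ so that the error and the failure probability in Lemma \ref{lem:tree} are at most $\delta/8$. On the tree, $x^d_{a\to b}$ is a function of the observations and of finitely many initial vectors, before their normalization. This function commutes with rotations and ignores positive scaling of those vectors. Almost surely it is well defined and continuous near $w^\infty$.

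Hence there is $\xi>0$ such that, for all large $\ell$, the following event has probability at least $1-\delta/4$: every choice of initial vectors within $\xi$ of $w^\ell$ leads to well defined steps and to $|x^d_{a\to b}-g_a|\le\delta$. This event depends on a ball of fixed radius. By $\mathscr G_2$ and the law of large numbers, w.h.p.\ it holds at all but $(\delta/2+o(1))n$ vertices of $\mG$.

By Lemma \ref{lem:eigvec}, after scaling and rotation, the actual initial vectors are within $\xi$ of $w^\ell$ on all but $o_\ell(1)n$ directed edges. Each edge affects $O_d(1)$ outputs. Taking $\ell$ large proves \eqref{eq:acc}.
\end{proof}

\subsection{Proof of Convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the events of Propositions \ref{prop:init} and \ref{prop:pl} and Lemma \ref{lem:typ}. Let $f_t$ be the loss after $t$ gradient steps and the pruning that follows. We show by induction that at most $e^{-3\sqrt d}n$ vertices are inactive at each of these times.

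A vertex that is not balanced for $Z^0$ is atypical, lies in $\mW$, or has a neighbor in $\mW$. At the start, an active edge that avoids $\mW$ has residual at most $3\sqrt d\,\delta<\tau^3$. So during the first pruning, each use of (P2) removes a vertex of $\mW$, and (P1) is not used. By Lemma \ref{lem:small}(c), at most $e^{-cd}n$ vertices are inactive afterward. Also $f_0\le9d^2\delta^2n+d\delta n\tau^6\le e^{-cd}n$.

Suppose that the claim holds up to time $t$. By (P2), a gradient step moves each $z_a$ by less than $\tau$. Along the step, the Jacobian has norm at most $3\sqrt d$ by Lemma \ref{lem:sound}, and all residuals are at most $1$. So the Hessian has norm at most $10d$, and the step lowers the loss by at least $\|\nabla\mL_\mC\|^2/(40d)$. Pruning cannot raise the loss. Proposition \ref{prop:pl} gives
\begin{equation}\label{eq:rate}
f_{s+1}\le\Big(1-\frac1{500dD^2}\Big)f_s\qquad(s\le t).
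\end{equation}
Step $s$ has length at most $\sqrt{f_s}$, so the steps have total length at most $d^C\sqrt{f_0}$. Removed vertices do not move. Hence (P1) has removed at most $d^Cf_0/\tau^2$ vertices. Each use of (P2) after the first pruning lowers the loss by at least $\tau^6/2$, so these uses remove at most $4f_0/\tau^6$ vertices. Since $\tau^{-6}=e^{6\log^2d}$, all removals other than (P3) total at most $e^{-cd}n$. By Lemma \ref{lem:small}(c), rule (P3) adds at most half as many. These bounds do not depend on $t$, so the induction is complete.

By \eqref{eq:rate}, $f_K\le ne^{-K/(500dD^2)}$. Once $12D^2f_K<(d\tau)^2$, Proposition \ref{prop:pl} gives
\[
\max_{a\in\mC}|z_a-g_a^Q|\le D\sqrt{12f_K}
\]
for some $Q$ with $\|Q-I\|\le6\tau$.

It remains to restore the removed vertices. By Lemma \ref{lem:small}(b), each round restores at least half of those remaining, so $\log_2n+1$ rounds suffice. An $r\times r$ Gaussian matrix has a singular value below $n^{-2}$ with probability $O_d(n^{-2})$. Thus w.h.p.\ every matrix formed by the labels of $r$ neighbors of a vertex has smallest singular value at least $n^{-2}$, and all labels have norm at most $n$. As long as the largest error $|z_a-g^Q_a|$ on $\mC$ is below $n^{-3}$, one round multiplies it by at most $n^4$. For $K\ge d^C\log^2n$ this condition holds in every round, and
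\[
\|\hat M-M^*\|_F\le\exp\Big(C\log^2n-\frac K{1000dD^2}\Big).
\]
Since $D=d^C$, the theorem follows.
\end{proof}

\section*{Appendix. The Counting Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
This is the standard dimension argument. The matrices of rank $r$ form an analytic manifold of dimension $r(2n-r)$, and $r(2n-r)>(2r-1)n\ge dn$. The map $(U,V)\mapsto UV^\tp$ is a submersion onto this manifold at factors of full rank. So the law of $M^*$ is absolutely continuous on it.

The observation map is analytic, and hence has locally constant rank outside a null set. By the constant rank theorem, it is locally a coordinate projection with fibers of positive dimension. The set on which a given estimator is correct meets each fiber in at most one point. By Fubini's theorem, this set is null.
\end{proof}

\end{document}
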